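# Estimating the Entropy of Structured Probability Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb B$ be an $M\times M$ probability matrix that is a mixture of $R$ product distributions, as are the bigram matrices of topic models and hidden Markov models. Recovering $\mathbb B$ takes about $MR$ samples. How many are needed to estimate its entropy or mutual information? We show that, for all $2\le R\le M$ and up to factors polylogarithmic in $R$ alone, the answer is
$$MR^{2/3}+\frac{MR}{\log M}.$$
No assumption is made on the marginals, the sizes of the entries, or the spectrum. The estimator approximates the whole distribution of the pointwise mutual information, and it succeeds in a regime where $\mathbb B$ cannot be recovered even up to a relabeling of its rows and columns. The saving is special to matrices: for triples, entropy estimation requires $\Omega(MR)$ samples.

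## 1 Introduction

Suppose that pairs of words are drawn from an unknown low rank probability matrix $\mathbb B$, and that we want a single number describing it. This might be its entropy, which determines the best achievable perplexity, or the information that one word carries about the other. Must we collect enough data to recover $\mathbb B$?

For unstructured distributions the answer is no. Entropy can be estimated with a logarithmic factor fewer samples than learning requires [3]. Huang, Kakade, Kong and Valiant [1] showed that this advantage is fragile: already at rank 2, both recovery and the most basic tests take $\Theta(M)$ samples. They asked when a structured model allows testing to be easier than learning.

Recovery at rank $R$ is now known to take $\tilde\Theta(MR)$ samples [2]. For entropy estimation, the best bounds we know of are $\Omega(M+MR/\log M)$, from [1, 3], and $\tilde O(MR)$, by recovery. We close this gap up to polylogarithmic factors in $R$. Neither bound is tight. Although no saving in $M$ is possible, on large vocabularies there is a saving of $R^{1/3}$.

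### 1.1 Problem Formulation

- The vocabulary is $[M]$, and $2\le R\le M$.
- An *$R$-mixture* is a matrix $\mathbb B=\sum_{r=1}^R w_r\,p_rq_r^\top$, where $w,p_r,q_r$ are arbitrary probability vectors. Its row and column marginals are $\rho$ and $\rho'$.
- We observe independent pairs $(i,j)$ drawn from $\mathbb B$.
- The targets are the entropy $H(\mathbb B)$, the mutual information $I(\mathbb B)$, and the curve
$$S_t=\sum_{i,j}(\mathbb B_{ij}-t\rho_i\rho'_j)_+,\qquad t\ge0 .$$

This curve encodes the distribution of the pointwise mutual information $\log(\mathbb B_{ij}/\rho_i\rho_j')$. For instance, $S_1$ is the total variation distance between $\mathbb B$ and the product of its marginals.

**Notation.** Logarithms are natural, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The constants $c,C$ and those in $O(\cdot)$ are absolute. A tilde hides powers of $\log R$.

### 1.2 Main Results

**Theorem 1.1 (Upper bound).** *For every $\epsilon\in(0,1/2)$ there is an estimator that, given*
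$$\Big(\frac{\log 2R}{\epsilon}\Big)^{C}\Big(MR^{2/3}+\frac{MR}{\log M}\Big)$$
*samples from any $R$-mixture, with probability at least $2/3$ estimates $H(\mathbb B)$, $I(\mathbb B)$ and every $S_t$ to within $\epsilon$.*

**Theorem 1.2 (Lower bound).** *Estimating the entropy, or the mutual information, of every $R$-mixture to within $c$ with probability $2/3$ requires $c\,(MR^{2/3}+MR/\log M)$ samples.*

Theorem 1.1 improves on recovery once $\log M$ exceeds a power of $\log R$. It is an information theoretic result. The estimator comes from a minimax argument and an exhaustive search, and we claim no efficient implementation. The proof uses the nonnegativity of the factors $p_r,q_r$.

#### 1.2.1 Topic Models and Hidden Markov Models

The bigram matrices of $R$-topic models and $R$-state HMMs are $R$-mixtures, so Theorem 1.1 applies to them. A third word changes the answer.

**Theorem 1.3 (Triples).** *For $2\le R\le M^{1/3}$, estimating the entropy of a mixture of $R$ product distributions on $[M]^3$ to within $c$ with probability $2/3$ requires $cMR$ samples.*

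A periodic HMM with $3R$ states can emit independent triples from such a mixture. Hence the $\Omega(M)$ bound of [1] for estimating the entropy rate of an HMM becomes $\Omega(MR)$ in this range.

#### 1.2.2 Testing vs. Learning

For unstructured distributions, an optimal way to estimate entropy to constant accuracy is to learn the distribution up to relabeling [3]. That route cannot give Theorem 1.1.

**Proposition 1.4.** *If $R\ge C\log M$, then recovering every $R$-mixture to $\ell_1$ error $1/16$, up to permutations of its rows and columns and with probability $2/3$, requires $cMR$ samples.*

For example, when $\log M=\sqrt R$, entropy estimation takes $\tilde\Theta(MR^{2/3})$ samples, while recovery up to relabeling takes $\tilde\Theta(MR)$.

### 1.3 Related Work

**Low Rank Recovery.** Jain and Orlitsky [2] extended [1] to all probability matrices of rank $R$. They obtain $\ell_1$ error $O(\epsilon)$, with probability $1-M^{-2}$, from $O(MR\epsilon^{-2}\log^2(R/\epsilon))$ samples, and show that $\Omega(MR/\epsilon^2)$ are necessary. Tensor versions are studied in [7].

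**Sublinear Sample Estimation.** On $n$ symbols, estimating entropy to a small constant accuracy takes $\Theta(n/\log n)$ samples [3, 4, 5]. The analogous result for Markov chains is in [6]. Kong and Valiant [10] showed that the quality of the best linear predictor can be estimated before it can be learned.

**Community Detection.** Abbe, Li and Sly [8] learn bounded low rank graphons from graphs of constant average degree when all nonzero eigenvalues lie above the Kesten–Stigum threshold. At rank $R$ this requires degree $\Omega(R)$. Exhaustive search is known to detect communities below that threshold [9].

**Techniques.** Several ingredients are borrowed.

- Lemma 3.2 is the pinning lemma [11, 12].
- Describing a word by sampled topics is Maurey's empirical method.
- The decomposition in Lemma 3.3 is in the spirit of entropy-efficient measure decompositions [13] and outlier removal [14].
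- Variational lower bounds on divergences are used for estimation in [15].
- Our entire test functions play the role of the smoothing in [16].
- Hiding light cells among heavy ones is the idea behind lower bounds for closeness testing [17].

## 2 Estimation Algorithm

Suppose first that the columns fell into $R$ known classes of identical columns. Then $\mathbb B$ would be a distribution on $MR$ cells, and $MR/\log M$ samples would suffice, although no row could be learned. In general nothing is known about either side, and a word may mix many topics.

Write $M^2\mathbb B_{ij}=\langle u_i,v_j\rangle$. A list of $k$ topics sampled for a word describes its vector with error covariance $O(1/k)$. The errors of a row list and a column list, of lengths $k$ and $k'$, therefore have mean squared inner product $O(R/kk')$. So each significant part of $\mathbb B$ either depends on about $R^{2/3}$ topics from both sides, or on about $R^{1/3}$ topics from one side.

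Parts of the first kind can be learned outright. For the second kind, we show that the short side can be learned even though the other side cannot. This gives nonnegative vectors $u_i^0,v_j^0$ with
$$\langle u_i,v_j\rangle\approx\langle u_i,v^0_j\rangle+\langle u^0_i,v_j\rangle-\langle u^0_i,v^0_j\rangle .$$
The first two terms on the right remain unknown. However, each is a nonnegative linear statistic of a single row or column, and their joint distribution can be estimated.

Two concerns arise.

1. A few very large entries can mask the signal about the short side. We handle this by repeatedly halving the length of the description that remains to be learned.
2. The analysis needs a short advice string. We try every string and score it in a way that cannot overestimate $S_t$.

> **Algorithm 1** (for a given prior on $\mathbb B$; the prior is removed in Section 3.6)
>
> **Step 1 (Flatten).** Split frequent words so that both marginals are nearly uniform.
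>
> **Step 2 (List candidates).** Draw $\tilde O(MR^{2/3})$ samples. For each advice string, compute the posterior means $u^0_i,v^0_j$ and form the candidate of Lemma 3.6.
>
> **Step 3 (Score).** Draw $\tilde O(MR/\log M)$ samples. For each $t$ on a grid, estimate the score (7) of every candidate, and return the largest.

## 3 Proof of Theorem 1.1

Fix $\delta\le c/\log^2(2R)$ with $1/\delta$ an integer, and put
$$K=R/\delta,\qquad L=\log K,\qquad D=\lceil R^{2/3}\delta^{-8}\rceil .$$
We take $c$ small enough that $1/\delta$ exceeds each constant multiple of $L$ arising below. We will estimate all $S_t$ to within $O(\sqrt\delta L)$.

The matrix $(\mathbb B_{ij}/\sqrt{\rho_i\rho_j'})$ has rank at most $R$ and operator norm 1, so
$$\sum_{i,j}\mathbb B_{ij}^2/(\rho_i\rho'_j)\le R.\tag{1}$$

### 3.1 Flattening

**Lemma 3.1.** *If distributions $\mu,\nu$ are within $O(\delta)$ of $\rho,\rho'$ in $\ell_1$, then $\sum_{i,j}(\mathbb B_{ij}-t\mu_i\nu_j)_+=S_t\pm O(\sqrt\delta)$ for all $t$.*

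*Proof.* Rows with $|\mu_i/\rho_i-1|>\sqrt\delta$ have mass $O(\sqrt\delta)$, and likewise for columns. Every other summand changes by $O(\sqrt\delta)\mathbb B_{ij}$. ∎

If $\log M<\delta^{-5}$, we recover $\mathbb B$ to error $O(\delta)$ by [2], using $O(\delta^{-9}MR/\log M)$ samples, and apply Lemma 3.1. From now on assume $\log M\ge\delta^{-5}$.

Call a quantity *negligible* if it is at most $M^{-c'}$ for an absolute constant $c'>0$. Fixed powers of $K$, $D$ and $\log M$ are $M^{O(\delta)}$, and multiplying by $M^{O(\delta)}$ preserves negligibility.

Draw $M/\delta^4$ samples. Split each row seen $n$ times into $n+1$ equally likely copies, and do the same for the columns. The new matrix is an $R$-mixture with the same curve $S_t$, and we can simulate samples from it. Rename its size, $(1+\delta^{-4})M$, as $M$.

The empirical marginals have expected $\ell_1$ error at most $\delta^2$. By Markov's inequality and a Chernoff bound, with probability $1-O(\delta)$ the new matrix is *flat*: both marginals are within $2\delta$ of uniform, and their entries are at most $(\log M)^2/M$. These bounds hold with room to spare. We may therefore also round $w,p_r,q_r$ to multiples of $M^{-10}$, which changes $S_t$ and the law of our samples negligibly.

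Fix any prior on the finitely many flat, rounded models. Let $W_{ij}=M^2\mathbb B_{ij}$. Unless stated otherwise, $\mathbb E$ averages over all randomness and over an independent uniform pair $(i,j)$. Call a word *heavy* if its marginal exceeds $2/M$. Heavy words have mass $O(\delta)$, so (1) gives, for every flat model,
$$\mathbb E_{i,j}(W-K)_+=O(\delta),\qquad \mathbb E_{i,j} W^2\le M^{O(\delta)}.\tag{2}$$
By Lemma 3.1, it suffices to estimate $S'_t=\mathbb E_{i,j}(W_{ij}-t)_+$ for the multiples $t$ of $\delta$ in $[0,K]$.

### 3.2 Advice and the decoupled model

Put $u_i=(M\sqrt{w_r}\,p_r(i))_{r\le R}$ and $v_j=(M\sqrt{w_r}\,q_r(j))_{r\le R}$, so that $W_{ij}=\langle u_i,v_j\rangle$. Let $p_0=q_0$ be the uniform distribution, and set
$$k_1=\lceil R^{1/3}\rceil,\qquad k_2=\lceil R^{2/3}\delta^{-2}\rceil .$$

For each column $j$ that is not heavy, draw $k_2$ independent *atoms*. An atom equals $2\mathbf e_r/\sqrt{w_r}$ with probability $Mw_rq_r(j)/2$, and otherwise equals $0$. Its mean is $v_j$. Each column then has three descriptions:

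- Its *short label* records whether it is heavy and the indices of its first $k_1$ atoms.
- Its *long label* does the same with all $k_2$ atoms.
- Its *mark* is its long label together with $(q_r(j))_r$.

Rows are treated in the same way. The *truth* is the model together with all marks.

A *probe* consists of one independent draw from each of $p_0,\dots,p_R,q_0,\dots,q_R$, with the marks of the words drawn. A *state* $\mathcal G$ consists of $w$, some samples, some coin tosses and some probes. The estimator does not see $w$ or the probes; they form the *advice*. To *pin* a state, choose $m$ uniformly from $\{0,\dots,m_0-1\}$, where $m_0=\lceil M^{1/20}\rceil$, and append $m$ new probes.

**Lemma 3.2 (Pinning).** *Let $\mathcal G'$ be obtained by pinning $\mathcal G$, and let $\Upsilon$ be one more probe. Suppose that $\xi$ takes at most $\exp(M^{O(\delta)})$ values, and that the new probes are independent of $(\mathcal G,\xi)$ given the truth. Then making $\xi$ and $\Upsilon$ conditionally independent given $\mathcal G'$ changes the law of $(\mathcal G',\xi,\Upsilon)$ negligibly in total variation.*

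*Proof.* By the chain rule,
$$I(\xi;\Upsilon\mid\mathcal G')=\frac1{m_0}\sum_{m<m_0}I(\xi;\Upsilon_{m+1}\mid\mathcal G,\Upsilon_1,\dots,\Upsilon_m)\le \frac{H(\xi)}{m_0}.$$
Now apply Pinsker's inequality. ∎

Let $X$ be the uniform row $i$ with its mark, and $Y$ the uniform column $j$ with its mark. The *decoupled model* of $\mathcal G$ makes $X$ and $Y$ conditionally independent given $\mathcal G$. We write $\bar{\mathbb E}$ for its expectation, and still write $W=\langle u,v\rangle$. If $\mathcal G$ has just been pinned, then
$$|\mathbb EF-\bar{\mathbb E}F|\ \text{ is negligible, uniformly over all }F(\mathcal G,X,Y)\text{ with }|F|\le 1+W.\tag{3}$$
Indeed, write $F=(1+W)F_1$ with $|F_1|\le1$. Weighting by $W$ amounts to drawing $r\sim w$, then $i\sim p_r$ and $j\sim q_r$. So (3) follows by applying Lemma 3.2 for each $r\ge0$, with $\xi$ a marked row drawn from $p_r$.

### 3.3 Halving a description

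The next lemma is the source of the exponent $2/3$. It says that if $D$ samples from a row predict little beyond a partition $T$, then the remaining structure has a short description.

Let $\nu=\bar q_0,\bar q_1,\dots,\bar q_R$ be distributions on a finite set, with $\nu$ of full support. Write $\|f\|=\mathbb E_\nu|f|$, and $f_T=\mathbb E_\nu[f\mid T]$ for a partition $T$. Note that $\|f-f_T\|\le2\|f-g\|$ for every $T$-measurable $g$.

Let $x$ be a random probability vector on $\{0,\dots,R\}$, and let $W_x$ be the density of $\sum_rx_r\bar q_r$ with respect to $\nu$. Given $x$, draw $Y_1,Y_2,\dots$ independently from this mixture. Let $\mathbb E_l$ denote conditioning on $Y_1,\dots,Y_l$, and put $\hat W_l=\mathbb E_lW_x$.

**Lemma 3.3.** *Suppose $\|\hat W_0-1\|=O(\delta)$. For a partition $T$ and $h\ge1$, put*
$$s=\mathbb E\|\hat W_D-(\hat W_D)_T\|,\qquad \Gamma=\delta^{-4}\big(\sqrt{DR}+R/\sqrt h\big).$$
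*There is a labeling $Z'$ with at most $e^{h/2}$ values such that*
$$\mathbb E\|W_x-(W_x)_{T,Z'}\|=O\big(\delta+s+\sqrt{s\Gamma/D}\big).$$

*Proof.* **A residual with light tails.** Write $W_x=\langle x,b\rangle$ with $b(y)=(\bar q_r(y)/\nu(y))_r$. The set $A_0$ on which $\hat W_0>2$ or $\sum_rb_r>K$ has measure $O(\delta)$. Put $\lambda=K^{-8}$ and $R'=R/\delta^2$.

Consider a refinement $T_1$ of $T$, a set $A\supseteq A_0$, and a center for each cell of $T_1$. Let $d(y)$ be $b(y)$ minus its center for $y\notin A$, and let $d=0$ on $A$. Put $\Sigma=\lambda I+\mathbb E_\nu dd^\top$. Make these choices so as to minimize
$$\log\det(\Sigma/\lambda)+\frac{R}{\delta^2h}H_\nu(T_1\mid T)+R'\,\nu(A\setminus A_0).$$
Each center may be taken to be the mean of $b$ over its cell minus $A$, or $0$ if that set is empty. In particular, the minimum exists. The choice $T_1=T$, $A=A_0$ has value $O(RL)\le R/(2\delta)$. Therefore $H_\nu(T_1\mid T)\le\delta h/2$ and $\nu(A)=O(\delta)$.

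We use the inequality $\log\det\Sigma'\le\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}(\Sigma'-\Sigma))$ twice. First, adding a point to $A$ cannot lower the objective. Hence
$$d(y)^\top\Sigma^{-1}d(y)\le R'\quad\text{for all }y.\tag{4}$$

Second, let $z^\top\Sigma z=1$ and $\tau=\sqrt{R/(\delta^3h)}$, and let $\alpha$ be the measure of $\{\langle d,z\rangle>\tau\}$. Split every cell along this set, and move the centers inside the set by $\tau\Sigma z$. The log determinant falls by at least $\alpha\tau^2$, while the entropy rises by at most $\alpha\log(e/\alpha)$. Minimality gives
$$\nu(\langle d,z\rangle>\tau)\le e^{1-1/\delta}.\tag{5}$$

**The residual is small.** Let $\Delta=\langle x,d\rangle$ and $\hat\Delta_l=\mathbb E_l\Delta$. Off $A$, the function $\hat\Delta_D$ is $\hat W_D$ minus its conditional mean on a refinement of $T$. Thus
$$\mathbb E\|\hat\Delta_l\|\le\mathbb E\|\hat\Delta_D\|\le2s\qquad(l\le D).$$
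Draw $y\sim\nu$ independently, and for $0\le l<D$ define
$$\eta_l=d(y)^\top\Sigma^{-1}d(Y_{l+1}),\qquad \omega_l=1+\frac{\mathbb E_l\eta_l^2}{R'},\qquad g_l=\frac{\eta_l-\mathbb E_l\eta_l}{\omega_l},\qquad G=\sum_{l<D}g_l .$$
Here $\mathbb E_l$ holds $y$ fixed. We have $\mathbb E_lg_l^2\le R'$, and (4) gives $|g_l|\le2R'$ and $\mathbb E_\nu\omega_l\le2$.

Since $d$ has mean zero on each cell, $\mathbb E[d(Y_{l+1})\mid x]=(\Sigma-\lambda I)x$. Also $|\lambda\Sigma^{-1}d|\le\sqrt{\lambda R'}\le K^{-3}$. So the mean of $g_l$ given $x,y,Y_1,\dots,Y_l$ is $(\Delta-\hat\Delta_l)/\omega_l$, up to an error of $2K^{-3}$. As $|\Delta|\le K$, Cauchy–Schwarz gives
$$\mathbb E[\Delta g_l]\ge\mathbb E\frac{(\Delta-\hat\Delta_l)^2}{\omega_l}-\delta^2\ge\tfrac12\big(\mathbb E\|\Delta\|-2s\big)_+^2-\delta^2 .$$

In the other direction, (4) and (5) give $|g_l|\le2\tau\sqrt{R'}$, except with probability $2e^{1-1/\delta}$. By Freedman's inequality (Lemma A.1),
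$$|G|\le C\big(\sqrt{DR'/\delta}+\tau\sqrt{R'}/\delta\big)\le\Gamma,$$
except with probability $O(De^{-1/\delta})$. Since $G$ depends only on $y,Y_1,\dots,Y_D$,
$$\mathbb E[\Delta G]=\mathbb E[\hat\Delta_DG]\le2s\Gamma+O(D^2R'Ke^{-1/\delta})\le 2s\Gamma+\delta^2 .$$
Comparing the two bounds gives $\mathbb E\|\Delta\|=O(\delta+s+\sqrt{s\Gamma/D})$.

**The labeling.** Inside each cell of $T$, number the cells of $T_1$ that have conditional probability at least $e^{-h/2}$. By Markov's inequality, the other cells have total measure at most $\delta$; give them the number 1. This defines $Z'$.

Approximate $W_x$ by the inner product of $x$ with the center of the numbered cell, or by $0$ if there is none. This approximation is $(T,Z')$-measurable and nonnegative, and its mean over $x$ is at most 2. Its error equals $\Delta$ outside a set of measure $O(\delta)$. That set contributes at most the integral of $\hat W_0+2$ over it, which is $O(\delta)$. ∎

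### 3.4 Learning the short side

In the decoupled model, let $v^0$ be the conditional mean of $v$ given $(\mathcal G,j)$. Let $v^1$ and $v^2$ be its conditional means when the short or the long label, respectively, is also given. Define $u^0,u^1,u^2$ in the same way.

**Proposition 3.4.** *From $O(MD\delta^{-2})$ samples one can form a pinned state, whose advice takes at most $\exp(M^{1/10})$ values, such that*
$$\bar{\mathbb E}\,|\langle u-u^0,v-v^0\rangle|=O(\sqrt\delta L).$$

For a labeling $Z=(Z_j)$ of the columns, write $W_Z=\bar{\mathbb E}[W\mid\mathcal G,X,j,Z_j]$. We first analyze a single round.

**Lemma 3.5.** *Let $1\le h\le R^{1/3}/\delta$. Suppose $Z_j$ is a function of $\mathcal G$, $j$ and the mark of $j$, with at most $e^h$ values. Using $\mathrm{Poi}(4MD)$ new samples, one can extend $\mathcal G$ to a pinned state $\mathcal G'$ with the following property. There is a function $Z_j'$ of $(\mathcal G',j,Z_j)$, with at most $e^{h/2}$ values, such that $\bar{\mathbb E}|W_Z-W_{Z'}|=O(\delta)$ in the decoupled model of $\mathcal G'$.*

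*Proof.* The *block* of a row consists of the first $2D$ columns sampled with it. If there are too few, use $2D$ uniform columns instead. Visit the rows in random order, and choose $n$ uniformly from $\{1,\dots,\lceil\delta M\rceil\}$. Append the first $n-1$ rows and their blocks to $\mathcal G$, and pin. This is $\mathcal G'$.

Let $j_1,\dots,j_{2D}$ be the $n$th block. It is an i.i.d. sample from $\sum_rx_rq_r$. Here $x$ is the mixing vector $x^{(i)}=(w_rp_r(i)/\rho_i)_r$ of its row, or the point mass at $r=0$ if the block was replaced.

At most $\delta M$ rows have been used. At most $8\delta M$ rows have $\rho_i<3/(4M)$, and any other row falls short with probability at most $\delta$. Hence, given the truth and $\mathcal G'$,
$$\text{the law of }x\text{ is within }O(\delta)\text{ of the law of }x^{(i)}\text{ with }i\sim\rho.\tag{6}$$

Let $\bar q_r$ be the conditional law of $(j,Z_j)$ given $\mathcal G'$, when $j\sim q_r$. Let $T$ be the partition according to $j$. We apply Lemma 3.3 to these, with the conditional law of $x$. Its hypothesis follows from (6) and flatness. It remains to bound $s$.

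The whole labeling $Z$ has entropy at most $Mh$. Condition on the probes and apply the chain rule over the blocks. This gives $I(Z;j_1,\dots,j_{2D}\mid\mathcal G')\le h/\delta$. So for some $l\in[D,2D)$,
$$I(Z;j_{l+1}\mid\mathcal G',j_1,\dots,j_l)\le h/(\delta D).$$
Put $Y_a=(j_a,Z_{j_a})$ and $\omega(j)=M\Pr(j_{l+1}=j\mid\mathcal G',j_1,\dots,j_l)$. By Pinsker's inequality, for every $F$ with $|F|\le1$,
$$\big|\mathbb EF(\mathcal G',Y_{1..l},Y_{l+1})-\mathbb E\,\omega(j)F(\mathcal G',Y_{1..l},(j,Z_j))\big|\le\sqrt{2h/(\delta D)},$$
where $j$ is uniform.

Row $i$ has a full block with probability at most $2M\rho_i$. So Jensen's inequality and (1) give $\mathbb E\omega^2=O(R\log^2M)$. We may therefore truncate $\omega$ at $DR\log^2M$, at a cost of $O(1/D)$.

Now apply Lemma 3.2 successively, with $\xi=(x,Y_1,\dots,Y_{a-1})$ and with the next column read from a fresh probe. Up to negligible error, both expectations above may be computed in the model of Lemma 3.3. There, take $F$ to be the sign of $\hat W_l$ minus the truncated $\omega$. Since $\omega$ is $T$-measurable and $l\ge D$,
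$$\mathbb Es\le2\sqrt{2h/(\delta D)}+O(1/D)\le\delta^{-1}\sqrt{h/D}\le\delta .$$
Moreover,
$$\mathbb Es\cdot\Gamma/D\le\delta^{-5}\big(\sqrt{hR}/D+R/D^{3/2}\big)\le\delta^2 .$$
Lemma 3.3 thus gives a labeling $Z'$ with expected error $O(\delta)$. Finally, $W_Z=M\rho_iW_{x^{(i)}}$, and the error for any single $x$ is at most 2. So (6) gives the claim. ∎

*Proof of Proposition 3.4.* Run $1/\delta$ epochs, each with two parts.

1. Append a uniformly random number, less than $MD$, of new samples, and pin. Call the resulting state a *checkpoint*.
2. Starting from the short column labels, apply Lemma 3.5 with $h=h_0,h_0/2,\dots,1$. Here $h_0\le R^{1/3}/\delta$ is a power of two with $e^{h_0}\ge2(R+1)^{k_1}$. The last labeling is constant, because $e^{1/2}<2$. Then do the same for the rows.

There are $O(L/\delta)$ pinnings, each adding $m_0M^{O(\delta)}$ bits of advice. This gives the stated bounds on samples and advice. We now establish three estimates at a suitable checkpoint.

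**Short labels.** Let $f_0=\log(1+K/\delta)$, and define
$$\varphi(a)=\max_{0\le f\le f_0}(af-e^f+1+f),\qquad \Phi(\mathcal G,Z)=\sup_F\ \mathbb E[WF-e^F+1+F],$$
where $F=F(\mathcal G,X,j,Z_j)$ takes values in $[0,f_0]$. The potential $\Phi$ lies in $[0,f_0]$ and cannot decrease as $\mathcal G$ grows. By (3), at a pinned state it equals $\bar{\mathbb E}\varphi(W_Z)$ up to negligible error.

Since $\varphi$ is $f_0$-Lipschitz, each use of Lemma 3.5 loses $O(\delta L)$. So consecutive checkpoints satisfy
$$\Phi(\mathcal G_{\rm next},\text{constant})\ge\Phi(\mathcal G,\text{short})-O(\delta L^2),$$
where the final state serves as $\mathcal G_{\rm next}$ for the last epoch. Sum over the epochs, for rows and columns together. At some checkpoint, $\Phi(\mathcal G,\text{short})-\Phi(\mathcal G,\text{constant})=O(\delta L^2)$ on both sides. We use this checkpoint.

Put $W_b=\langle u,v^b\rangle$. On $[0,K/\delta]$ we have $\varphi''(a)=1/(1+a)$. Therefore
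$$\bar{\mathbb E}\Big[\frac{(W_1-W_0)^2}{1+W_0+W_1};\ W_0,W_1\le K/\delta\Big]=O(\delta L^2).$$
The complementary event has probability at most $2\delta/K$. By (2), (3) and Jensen's inequality, it contributes $O(\delta)$ to $\bar{\mathbb E}(W_0+W_1)$. Cauchy–Schwarz now gives
$$\bar{\mathbb E}|\langle u,v^1-v^0\rangle|=O(\sqrt\delta L),\qquad\text{and likewise}\qquad \bar{\mathbb E}|\langle u^1-u^0,v\rangle|=O(\sqrt\delta L).$$

**Long labels.** All the long labels together have entropy at most $2MR^{2/3}\delta^{-3}$. By the chain rule, their mutual information with one more sample, given the checkpoint, is at most $2\delta^5$. Put $W^\circ=\mathbb E[W\mid\mathcal G,i,j]$. Pinsker's inequality gives $|\mathbb E(W-W^\circ)F|=O(\delta)$ for every $|F|\le1$ that depends on $\mathcal G,i,j$ and the two long labels.

Truncate $W^\circ$ at $K$ using (2), and apply (3). This shows that, in the decoupled model, $\langle u^2,v^2\rangle$ is within $O(\delta)$ of a function of $(\mathcal G,i,j)$. Hence
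$$\bar{\mathbb E}|\langle u^2,v^2\rangle-\langle u^0,v^0\rangle|=O(\delta).$$

**The remainder.** Call a word *ordinary* if it is neither heavy nor probed. Given the model and the state, the atoms of ordinary words still have their original law. Let $\zeta_j$ be an atom of column $j$. Then $\frac1M\sum_{j\text{ ordinary}}\mathbb E\zeta_j\zeta_j^\top\preceq2I$. A conditional mean estimates $v$ at least as well as an average of atoms does, so
$$\bar{\mathbb E}\big[(v-v^b)(v-v^b)^\top;\ j\text{ ordinary}\mid\mathcal G\big]\preceq(2/k_b)I\qquad(b=1,2).$$
The same holds for rows. On ordinary pairs, $\langle u-u^2,v-v^1\rangle$ therefore has second moment at most $4R/(k_1k_2)\le4\delta^2$. On the other pairs, expand it into four nonnegative conditional means of $W$. Each has mass $O(\delta)$ there. Thus
$$\bar{\mathbb E}|\langle u-u^2,v-v^1\rangle|=O(\delta),\qquad\text{and likewise}\qquad\bar{\mathbb E}|\langle u-u^1,v-v^2\rangle|=O(\delta).$$

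To finish, write
$$\begin{aligned}\langle u-u^0,v-v^0\rangle={}&\langle u-u^0,v^1-v^0\rangle+\langle u^1-u^0,v-v^1\rangle+\langle u^2-u^1,v^2-v^1\rangle\\&+\langle u-u^2,v-v^1\rangle+\langle u^2-u^1,v-v^2\rangle .\end{aligned}$$
Each term is a signed sum of at most four conditional expectations of a quantity bounded above. ∎

### 3.5 Scoring the candidates

A *candidate* consists of $M\times M$ matrices $\Pi_1,\Pi_2,A_3$, where the entries of $\Pi_1$ and $\Pi_2$ are at most $K$ in absolute value. It defines two unknown matrices,
$$A_1(i,j)=\frac1M\sum_{j'}W_{ij'}\Pi_1(j,j'),\qquad A_2(i,j)=\frac1M\sum_{i'}W_{i'j}\Pi_2(i,i').$$

**Lemma 3.6.** *Every value of the state in Proposition 3.4 determines a candidate with $\frac1M\sum_j\Pi_l(j,j')^2\le K$ for all $j'$ and $l=1,2$. For the candidate of the true state, there are nonnegative $A_1^*,A_2^*$ of mean at most 1 such that $\mathbb E|A_l-A_l^*|$ is negligible and*
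$$\mathbb E\min\big(|W-A_1^*-A_2^*+A_3|,\ W+K\big)=O(\sqrt\delta L).$$

*Proof.* Apply Lewis's theorem (Lemma A.2) to the vectors $v_j^0$, obtaining $\Sigma$ and $\theta_j$. Put
$$\Pi_1(j,j')=\mathbf 1[\theta_j\le1/\delta]\ (v_j^0)^\top\Sigma^{-1}v_{j'}^0/\theta_{j'},$$
with value $0$ when $v^0_{j'}=0$. Cauchy–Schwarz gives $|\Pi_1|\le K$. The mean square bound follows from $\frac1M\sum_{\theta_j\le1/\delta}v_j^0(v_j^0)^\top\preceq\Sigma/\delta$. Also,
$$\frac1M\sum_{j'}v_{j'}^0\Pi_1(j,j')=\mathbf 1[\theta_j\le1/\delta]\,v_j^0 .$$
Let $A_1^*=\mathbf 1[\theta_j\le1/\delta]\langle u_i,v_j^0\rangle$. Define $\Pi_2$ and $A_2^*$ symmetrically, and let $A_3=\langle u_i^0,v_j^0\rangle$.

The indicators remove at most $\delta M$ words on each side, and these have mass $O(\delta)$. So the last assertion follows from Proposition 3.4 and (3).

Finally, $A_1-A_1^*=\sum_rMw_rp_r(i)\,\varepsilon_r(j)$, where
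$$\varepsilon_r(j)=\sum_{j'}\big(q_r(j')-\mathbb E[q_r(j')\mid\mathcal G]\big)\Pi_1(j,j').$$
The quantity $\mathbb E\varepsilon_r(j)^2$ is the mean conditional covariance of $\Pi_1(j,\cdot)$ at two independent draws from $q_r$. It is negligible by Lemma 3.2. ∎

We now define the score of a candidate at a threshold $t\in[0,K]$. Put $\kappa=\delta^5\log M\ge1$ and $\ell=\delta^{-2}$.

**A pilot test.** Fix $(i,j)$ and take a batch of $\mathrm{Poi}(MK/\kappa)$ samples. Each sample $(i,j')$ in row $i$ yields a number $z=\Pi_1(j,j')/K\in[-1,1]$. These numbers form a Poisson process. The statistic $\hat A_1=\kappa\sum z$ has mean $A_1$ and variance $\kappa^2V_1$, where $V_1=\mathbb E\sum z^2$. A second batch gives $\hat A_2$ and $V_2$ from column $j$.

The pilot *accepts* if both processes satisfy $\sum z^2\le\ell$ and $\sum z\ge-\ell$. Let $\pi(i,j)$ be the probability that it accepts. Let $\sigma(i,j)$ be the probability that it rejects and $\hat A_1+\hat A_2-A_3\ge t$.

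**A smoothed threshold.** Let $\gamma_1,\gamma_2$ be independent, with density proportional to $(\sin(\gamma/4\delta)/\gamma)^4$. They have variance $O(\delta^2)$, and their characteristic function vanishes outside $[-1/\delta,1/\delta]$. Define
$$F(z_1,z_2)=\Pr\big[(z_1+\gamma_1)^2+(z_2+\gamma_2)^2-A_3(i,j)\ge t\big].$$
This function is band-limited, bounded by 1, and even in each variable. By the Paley–Wiener and Phragmén–Lindelöf theorems, it extends to an entire function with $|F|\le\exp((|\Im z_1|+|\Im z_2|)/\delta)$. Consequently
$$f(a_1,a_2)=F\big(\sqrt{a_1+\delta},\sqrt{a_2+\delta}\big)^2$$
is entire and nonnegative on $\mathbb R^2$. It is at most 1 when $a_1,a_2\ge-\delta$. With $f$ evaluated at $(A_1(i,j),A_2(i,j))$, set
$$\mathrm{Score}_t=\mathbb E_{i,j}\Big[W\big(\sigma+\pi(f-\delta f^{1/\delta})\big)-t(\sigma+\pi f)\Big].\tag{7}$$

**Proposition 3.7.**

1. *Every candidate satisfies $\mathrm{Score}_t\le S_t'$.*
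2. *Given $\exp(M^{1/10})$ candidates, $O(MK/\kappa+M^{1/3})$ new samples suffice to estimate all their scores, at all grid values of $t$, to within $\delta$, except with negligible probability.*
3. *The candidate of the true state satisfies $\mathbb E\max_{t\le K}(S_t'-\mathrm{Score}_t)=O(\sqrt\delta L)$.*

*Proof.* **Part 1.** For $f\ge0$ we have $f-\delta f^{1/\delta}\le\min(f,1)\le f$. So the score is at most $\mathbb E_{i,j}[(W-t)(\sigma+\pi\min(f,1))]$. The second factor lies in $[0,1]$.

**Part 2.** We first show that the pilot rejects the pairs that are hard to evaluate. Consider one of the two processes, with parameters $A$ and $V$. Since $e^{-z^2}-1\le-z^2/2$, a Chernoff bound shows that it passes with probability at most $e^{\ell-V/2}$.

Passing also implies $\sum(2z^2-z)\le3\ell$. On $[-1,1]$ we have $e^{-(2z^2-z)/9}-1\le(z-z^2)/9$. This gives a second bound, $\exp(\ell/3+(A/\kappa-V)/9)$. Use the first bound when $A\ge0$ and the second when $A<0$. Then
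$$\pi\le\exp\Big(2\ell-\tfrac19\sum_{l=1,2}\big(V_l+(A_l)_-/\kappa\big)\Big).$$

Let $\phi$ be $f$ or $f^{1/\delta}$, and apply Lemma A.3 with $\Omega=2/\delta^2$ to two further batches. This gives an unbiased estimator $\hat\phi$ of $\phi(A_1,A_2)$. By Young's inequality,
$$\mathbb E\hat\phi^2\le\exp\Big(O(\Omega^2\kappa)+\tfrac19\sum_{l=1,2}\big(V_l+(A_l)_-/\kappa\big)\Big).$$
Both $\ell$ and $\Omega^2\kappa$ are $O(\delta\log M)$. So for every candidate and every pair,
$$\pi\,\mathbb E\hat\phi^2\le M^{O(\delta)},\qquad\text{and hence}\qquad\pi|\phi(A_1,A_2)|\le M^{O(\delta)}.\tag{8}$$

The first term of (7) is an average over $(i,j)\sim\mathbb B$, and the second is an average over uniform pairs. Draw $\lceil M^{1/3}\rceil$ pairs of each kind. By flatness, their rows are distinct and their columns are distinct, except with negligible probability. We may therefore treat the four batches as supplying independent processes for each pair.

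Replace $\sigma$ and $\pi$ by the corresponding indicators, and $\phi$ by $\hat\phi$. By (8), this gives i.i.d. unbiased estimates with variance $M^{O(\delta)}$. The median of $\lfloor M^{1/6}\rfloor$ group means has error at most $\delta$, except with probability $\exp(-\Omega(M^{1/6}))$. A union bound completes the proof.

**Part 3.** The event that $|A_l-A_l^*|>\delta$ for some $l$ has negligible probability. By (2), (8) and Cauchy–Schwarz, its contribution is negligible, uniformly in $t$. We work outside this event, so that $A_l\ge-\delta$ and $0\le f\le1$.

Define a random variable $\tilde W$ as follows. If the pilot rejects, put $\tilde W=\hat A_1+\hat A_2-A_3$. If it accepts, let $\tilde W$ be the smaller of two independent copies of $\sum_l(\sqrt{A_l+\delta}+\gamma_l)^2-A_3$. Then $\sigma+\pi f=\Pr(\tilde W\ge t)$.

The integrand in (7) therefore falls short of $(W-t)_+$ by at most $\delta W$ plus the mean of $\min(|W-\tilde W|,W+K)$. This bound does not depend on $t$. By Lemma 3.6, it suffices to show that $\tilde W$ is within $O(\delta)$ of $A_1+A_2-A_3$ on average.

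On acceptance, the mean error is $O(\delta)(1+\sqrt{A_1+\delta}+\sqrt{A_2+\delta})$, which averages to $O(\delta)$.

For rejection, the mean square bound on $\Pi_l$ gives $\mathbb EV_l\le1/\kappa$. Since $\sum z$ has mean at least $-1$, Markov's and Chebyshev's inequalities bound the rejection probability by $O(1/(\kappa\ell))$. Also $\mathbb E(\hat A_l-A_l)^2=\kappa^2\mathbb EV_l\le\kappa$. By Cauchy–Schwarz, rejection contributes $O(\ell^{-1/2})=O(\delta)$. ∎

### 3.6 Completing the Proof of Theorem 1.1

Algorithm 1 lists the candidates for all advice strings consistent with its data, so the list contains the candidate of the true state. By Proposition 3.7 and Markov's inequality, the largest estimated score is within $O(\sqrt\delta L)$ of $S_t'$ at every grid point, with probability at least $0.9$ under the prior.

Cap each Poisson batch at twice its mean, and round the outputs. The models and the deterministic estimators then form finite sets. By von Neumann's minimax theorem, a single randomized estimator succeeds with probability at least $0.8$ on every flat, rounded model.

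In terms of the original vocabulary size, it uses $\delta^{-O(1)}(MR^{2/3}+MR/\log M)$ samples. Taking $\delta$ to be a small multiple of $(\epsilon'/\log2R)^3$ estimates every $S_t$ to within $\epsilon'$.

For the mutual information, use the identity
$$I(\mathbb B)=\int_0^\infty\big(S_t-(1-t)_+\big)\frac{dt}t .$$
We have $0\le S_t-(1-t)_+\le t$ for $t\le 1$, and (1) gives $S_t\le R/t$. So the range outside $[\epsilon',R/\epsilon']$ contributes at most $2\epsilon'$, and we obtain $I(\mathbb B)$ to within $O(\epsilon'\log(R/\epsilon'))$.

Finally, $H(\mathbb B)=H(\rho)+H(\rho')-I(\mathbb B)$. The entropies of the two original marginals can be estimated from $M/\epsilon^{O(1)}$ samples [4]. Choosing $\epsilon'=c(\epsilon/\log2R)^2$ completes the proof. ∎

## A Auxiliary Lemmas

**Lemma A.1 (Freedman [18]).** *Let $G=\sum g_l$ be a sum of martingale differences with $\sum\mathbb E_lg_l^2\le V$. Then*
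$$\Pr(|G|\ge z,\ \max_l|g_l|\le\beta)\le2\exp\big(-z^2/(2V+\beta z)\big).$$

This is the usual inequality, applied to the supermartingale differences $\min(\pm g_l,\beta)$.

**Lemma A.2 (Lewis [19]).** *Suppose $m_1,\dots,m_M$ span a space of dimension $d$. There is a positive definite $\Sigma$ on that space such that, with $\theta_j=(m_j^\top\Sigma^{-1}m_j/d)^{1/2}$,*
$$\Sigma=\frac1M\sum_{m_j\ne0}\frac{m_jm_j^\top}{\theta_j},\qquad\frac1M\sum_j\theta_j=1 .$$

**Lemma A.3.** *Consider two independent finite Poisson processes on $[-1,1]$, with $\mathbb E\sum z=a_l/\kappa$ and $\mathbb E\sum z^2=V_l$ for $l=1,2$. Let $\phi$ be entire on $\mathbb C^2$ and real on $\mathbb R^2$, with $|\phi(b_1,b_2)|\le\exp(\Omega\sum_l|\Im\sqrt{b_l+\delta}|)$. Then $\phi(a_1,a_2)$ has an unbiased estimator satisfying*
$$\mathbb E\hat\phi^2\le\exp\sum_{l=1,2}\Big(2\Omega\sqrt{(a_l)_-}+5(\Omega^4\kappa^2V_l)^{1/3}\Big).$$

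*Proof.* Let $c_{n_1n_2}$ be the Taylor coefficients of $\phi$ at $(a_1,a_2)$. If $|b-a_l|\le\varrho$, then $|\Im\sqrt{b+\delta}|\le\sqrt{(a_l)_-+\varrho}$. Cauchy's estimate with radii $(2n_l/\Omega)^2$ gives
$$|c_{n_1n_2}|\le\prod_le^{\Omega\sqrt{(a_l)_-}}\,(e\Omega/2n_l)^{2n_l},$$
where the last factor is 1 if $n_l=0$.

Let $E^{(l)}_n$ be the $n$th elementary symmetric polynomial of the numbers $\kappa z$ in process $l$. Put
$$\hat\phi=\sum_{n_1,n_2}\partial_1^{n_1}\partial_2^{n_2}\phi(0,0)\,E^{(1)}_{n_1}E^{(2)}_{n_2}.$$
For each process,
$$\mathbb E\prod_z(1+\tau\kappa z)(1+\tau'\kappa z)=\exp\big((\tau+\tau')a_l+\tau\tau'\kappa^2V_l\big).$$
For polynomial $\phi$, comparing coefficients shows that
$$\mathbb E\hat\phi=\phi(a_1,a_2),\qquad\mathbb E\hat\phi^2=\sum_{n_1,n_2}c_{n_1n_2}^2\prod_ln_l!\,(\kappa^2V_l)^{n_l}.$$
Cauchy's estimate at the origin shows that the derivatives of $\phi$ there are uniformly bounded. Both identities therefore extend to $\phi$ by dominated convergence. The claimed bound follows from $n!\le n^n$ and $\sum_ny^{3n}/n!^3\le e^{3y}$. ∎

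## B Sample Complexity Lower Bounds

Fix $p\le1/5$ and an even $m$. A *panel* is the following random $M\times m$ matrix. Choose $s\in\{\pm1\}^m$ uniformly subject to $\sum_js_j=0$. Entry $(i,j)$ is $\Lambda_i(1+\beta_is_j)/m$, where independently for each row:

- with probability $p$, the row is *heavy*, with $\Lambda_i=1$ and $\beta_i=0$;
- otherwise it is *light*, with $\Lambda_i=p$ and a random bias $\beta_i$.

In a panel of type 1, the bias is uniform on $\pm1/\sqrt2$. In type 2, it is $0$ with probability $1/2$ and otherwise uniform on $\pm1$. The two laws are symmetric and have the same variance. Every panel is a sum of two nonnegative matrices of rank one.

**Lemma B.1.** *Observe independent Poisson counts whose means are the entries of a panel. If $48p^3M\le m$, the laws of the counts under the two types are at total variation distance $O(m^{-1/2})$.*

*Proof.* Let $Q$ be the law when all biases are zero. The total count $n$ of a row has the same law in all three cases. Let $\pi_n$ be the probability that a row is light given its count. Given $s$, a row with sampled columns $j_1,\dots,j_n$ has likelihood ratio
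$$1+\pi_n\sum_{\emptyset\ne J\subseteq[n]}\mathbb E[\beta^{|J|}]\prod_{k\in J}s_{j_k}$$
with respect to $Q$.

Let $L_1,L_2$ be the likelihood ratios of the whole panel under the two types. Put $q=\langle s,s'\rangle/m$ for independent $s,s'$. Since both vectors are balanced, terms with different $J$ are orthogonal under $Q$. Thus $\mathbb E_QL_aL_b=\mathbb E\,\psi_{ab}(q)^M$, where
$$\psi_{ab}(q)=1+\sum_{k=2,4,\dots}\mathbb E\Big[\pi_n^2\binom nk\Big]\,\mathbb E_a[\beta^k]\,\mathbb E_b[\beta^k]\,q^k .$$
The coefficients of the sum are nonnegative, and their total is at most
$$\sum_{n\ge2}2^n\frac{(p^n/n!)^2}{pe^{-1}/n!}=\frac ep\big(e^{2p^2}-1-2p^2\big)\le6p^3\le\frac m{8M}.$$
The coefficient of $q^2$ does not depend on $a,b$. Therefore
$$\mathbb E_Q(L_1-L_2)^2\le\tfrac14\,\mathbb E\big[mq^4e^{mq^2/8}\big]=O(1/m).$$
The last step uses Hoeffding's bound for sampling without replacement, $\Pr(|q|\ge z)\le2e^{-mz^2/4}$. ∎

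Now take $G$ independent panels of one type, and normalize their entries to form a single distribution. Its entropy is
$$\log\Big(m\sum\Lambda\Big)-\frac{\sum\Lambda\log\Lambda}{\sum\Lambda}-\frac{\sum\Lambda\,g(\beta)}{\sum\Lambda},\qquad g(\beta)=\tfrac12\sum_\pm(1\pm\beta)\log(1\pm\beta),$$
where the sums run over all $MG$ panel rows.

As $p^2MG\to\infty$, this entropy concentrates under each type. The two centers differ by
$$\frac{1-p}{2-p}\Big(\tfrac12\log2-g(1/\sqrt2)\Big)>0.03 .$$
The total Poisson count exceeds $MGp$ with high probability. Given the panels and this total, the observations are i.i.d. from the normalized distribution. Hence, if Lemma B.1 applies and $G/\sqrt m\to0$, then $MGp$ samples do not suffice to estimate the entropy to within $0.01$.

In the proofs below we may assume that $M$ is large, since bounded $M$ is absorbed in the constant $c$. Put $G=\lfloor R/2\rfloor$.

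*Proof of Theorem 1.2.* Every distribution on $[M]\times[R]$ is an $R$-mixture, so [3] gives the bound $\Omega(MR/\log M)$ for entropy. This suffices unless $R\le\log^3M$.

In that case, place $G$ panels side by side, with $m=2\lfloor M/2G\rfloor$ and $p=G^{-1/3}/5$, and pad with zero columns. The result is an $R$-mixture, and all the conditions above hold. The resulting bound is $MGp=MG^{2/3}/5$.

The marginal entropies can be estimated to constant accuracy from $O(M/\log M)$ samples [3]. So the same lower bound holds for mutual information. ∎

*Proof of Theorem 1.3.* Take $p=1/5$ and $m=2\lfloor M/2\rfloor$, and stack $G$ panels along the third coordinate. This is a mixture of $2G\le R$ product distributions, and the bound is $MG/5$. ∎

## C Proof of Proposition 1.4

Let $G=\lfloor R/2\rfloor$, and draw $x$ uniformly from $\{\pm1\}^{M\times G}$. Index $2G$ of the columns by $(g,s)\in[G]\times\{\pm1\}$, and put
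$$\mathbb B^x_{i,(g,s)}=\frac{1+sx_{ig}/2}{2MG}.$$
Then $\|\mathbb B^x-\mathbb B^{x'}\|_1$ is the fraction of coordinates in which $x$ and $x'$ differ.

Fix an output and a pair of permutations. The values of $x$ for which that output is accurate lie in a Hamming ball of relative radius $1/8$, which has probability at most $e^{-MG/4}$. So any fixed output succeeds with probability at most $(M!)^2e^{-MG/4}\le e^{-MG/8}$, when $R\ge C\log M$. Each sample carries less than one nat of information about $x$, and Fano's inequality gives the bound. ∎
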